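# The Trade-off between Reward and Migration in Cloud Auto-Scaling under Constant and Slowly Varying Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $L$ servers that admit, pack and migrate jobs of finitely many types, with Poisson arrivals, exponential service times, general packing constraints and no preemption. We ask how much reward is lost per unit time, relative to the fluid linear program, when only $m$ migrations per unit time are allowed.

Constant workloads outside finitely many hyperplanes fall into two classes, separated by a graph condition. A *flexible* workload allows loss $O(\log L)$ without migration. For a *rigid* workload the optimal loss is $\Theta(\log L+\min\{L/m,\sqrt L\})$.

For varying demand we give a policy that knows the service rates but not the arrival rates. Suppose the workload moves back and forth at a small speed $\nu$ along a generic segment. The policy then loses $O(\log^2L+\nu^2L+L/m)$ once $m$ exceeds a large multiple of $\nu L+\sqrt L$, and a variant without migration loses $O(\nu L+\sqrt L)$. If the fluid optimum is unique and the segment varies the load of a rigid class of types, every policy with $m$ below a small multiple of $\nu L+\sqrt L$ loses $\Omega(\nu L+\sqrt L)$. In a three-type example, every term of the upper bounds is necessary.

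## 1 Introduction

A cloud provider packs Virtual Machines (VMs) of different shapes into servers, and the best packing changes with demand. The provider can follow these changes by holding spare capacity, by waiting for servers to drain, or by migrating running VMs. The first two options waste resources. The third disturbs clients, so it has to be rationed.

Psychas and Ghaderi [1] modeled auto-scaling as a loss system with $L$ servers, packing constraints and rewards. Their policy reserves $\omega(\log L)$ empty slots and may migrate a job at every departure. Under constant demand it asymptotically earns at least $1/2$ of the optimal reward, or $1-1/e$ under a monotonicity condition. This leaves two basic questions. How many migrations does auto-scaling need? What can be guaranteed when demand changes?

Their introductory example shows the difficulty. A server holds either one type-1 VM, with reward 4, or one VM each of types 2 and 3, with rewards 3 and 3. If type 2 is scarce, each type-2 VM should be paired with a type-3 VM, and all other servers should run type 1. Whenever the number of type-2 VMs falls, some type-3 VMs are left alone on their servers. That number moves by $g$ in time of order $g^2/L$. This suggests that keeping the waste below $g$ takes about $L/g$ migrations per unit time.

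In this paper we determine when this trade-off is unavoidable, and how it changes when demand drifts.

### 1.1 Related Work

In loss networks with pooled capacity, trunk reservation is asymptotically optimal for a single resource [2]. Under overload conditions the optimal loss is logarithmic [3, 4]; see [5] for the effect of lookahead. Our logarithmic bounds adapt the reasoning of these works. Migration plays no role there, because capacity is not fragmented.

For packing into infinitely many servers without migration, Stolyar and Zhong [6] obtain a sublinear optimality gap, and Hong, Xie and Wang [7] obtain a square-root gap. Stolyar [8] treats finitely many servers at subcritical load. These results concern constant demand. Trade-offs between repacking and efficiency are known for adversarial inputs [9, 10], where the measure is the competitive ratio. Kanoria and Qian [11] control closed networks under unknown, slowly varying demand. We know of no earlier bound in terms of a migration budget, or under varying demand, for the model of [1].

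We borrow three further ideas. Capacity follows an infinite-server offered load, as in [12]. Adjustments wait until a band is crossed, as in cash management [13]. A real system imitates a simulated one with relaxed constraints, as in [7, 14].

### 1.2 Contributions

Throughout, the packing constraints and rewards are fixed, $L$ is large, and loss is measured against the fluid linear program.

**The trade-off under constant demand.** Outside finitely many hyperplanes, a workload is either rigid or flexible. In the rigid case the optimal loss with migration rate $m$ is $\Theta(\log L+\min\{L/m,\sqrt L\})$. Logarithmic loss then requires migrating a fraction $\Theta(1/\log L)$ of the jobs. In the flexible case a policy that knows the workload has loss $O(\log L)$ without migration (Theorem 4.2).

**A guarantee under varying demand.** Our policy needs the service rates but not the arrival rates. We bound its loss and its migrations for every demand path whose rates are bounded above and away from zero (Theorem 4.1).

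**A migration threshold.** Let the workload move periodically along a generic segment at a small speed $\nu$. Under uniqueness and rigidity conditions, a budget below a small multiple of $\nu L+\sqrt L$ does not improve the order of the loss. A large multiple reduces it to $O(\log^2L+\nu^2L+L/m)$ (Theorem 4.3). For instance, take the example above with $\nu=L^{-1/3}$ and the segment of Theorem 4.3(d). Multiplying a budget of order $L^{2/3}$ by a constant lowers the optimal loss from $\Theta(L^{2/3})$ to $\Theta(L^{1/3})$.

### 1.3 Notations

We write $e_j$ for the $j$-th unit vector, $\|\cdot\|$ for the Euclidean norm, $\mathbb 1(\cdot)$ for an indicator, and $x^+=\max\{x,0\}$.

Positive constants $c,C$ may change from line to line. They depend on the packing constraints, rewards, service rates and bounds on the arrival rates. In Theorems 4.2 and 4.3 they also depend on the workload or the segment. They never depend on $L$, $m$, $g$, $\nu$ or the horizon. All statements are for $L\ge C$.

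## 2 Model and Definitions

**Cloud Model.** There are $L$ identical servers and $J$ job types. A server can hold $k_j$ jobs of each type $j$ simultaneously if the *configuration* $k$ belongs to a finite set $\mathcal K\subset\mathbb Z_+^J$. This set contains every $e_j$ and is closed under removing jobs. Let $K$ be the largest number of jobs in a configuration, and let $\Lambda=\operatorname{conv}\mathcal K$.

**Traffic Model.** Type-$j$ jobs arrive as independent Poisson processes of rates $L\lambda_j(t)$, where $0<\lambda_{\min}\le\lambda_j(t)\le\lambda_{\max}$. Each job has an independent exponential duration of rate $\mu_j$. If admitted, it earns $u_j>0$ per unit time.

A job is *live* from its arrival until its duration has elapsed, whether or not it is admitted. Let $Z_j(t)$ count the live type-$j$ jobs, and let $Y_j(t)\le Z_j(t)$ count those in service. Arrivals run, and are observed, from time $-\infty$. The servers open, empty, at time $0$. Thus the $Z_j(t)$ are independent Poisson variables with means $L\rho_j(t)$, where the *workload* $\rho$ is the bounded solution of
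$$\rho_j'(t)=\lambda_j(t)-\mu_j\rho_j(t).$$
Constant rates give $\rho_j=\lambda_j/\mu_j$, as in [1]. We define the fluctuation and the local speed by
$$\Delta(t)=Z(t)-L\rho(t),\qquad \sigma(t)=\|\rho'(t)\|+\int_{t-1}^t\|\rho'(s)\|\,ds .$$

**Policies.** A policy places each arriving job in a server or rejects it. Admitted jobs cannot be preempted. At any time the policy may rearrange jobs among the servers, and each job moved counts as one *migration*. Let $M(T)$ be the number of migrations up to time $T$. Policies may be randomized and history dependent, but they see neither future arrivals nor remaining durations.

**Optimization Objective.** The vector $\mathbb EY(t)/L$ is feasible, at $\rho=\rho(t)$, for
$$U^\star(\rho)=\max\{u\cdot y:\ y\in\Lambda,\ y\le\rho\}.\tag{1}$$
Hence the *loss rate* $G(t)=LU^\star(\rho(t))-u\cdot\mathbb EY(t)$ is nonnegative.

**Definition 2.1 (Optimal Loss).** The *loss* of a policy is $R=\limsup_{T\to\infty}\frac1T\int_0^TG(t)\,dt$. Its *migration rate* is $\limsup_{T\to\infty}\mathbb EM(T)/T$. We denote by $R^\star(L,m)$ the infimum of $R$ over all policies with migration rate at most $m$, including those that know the function $\lambda(\cdot)$.

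## 3 A Static Optimization and its Prices

Let $y(\rho)$ be the lexicographically largest optimal solution of (1). By standard parametric linear programming [15, 16], $y$ is continuous and piecewise affine on $\mathbb R_+^J$, with finitely many polyhedral pieces. Let $C_y$ be its Lipschitz constant.

Fix a finite family $\mathcal H$ of hyperplanes, including the coordinate hyperplanes, such that $y$ is affine on each of the open *cells* into which $\mathcal H$ cuts the orthant. The *margin* $\delta(\rho)$ is the smaller of $1$ and the distance from $\rho$ to these hyperplanes. A workload is *generic* if $\delta(\rho)>0$. We abbreviate $\delta(t)=\delta(\rho(t))$.

**Lemma 3.1.** *On a cell, each of the functions $y_j(\rho)$ and $\rho_j-y_j(\rho)$ is either identically zero or at least $c\,\delta(\rho)$.*

*Proof.* Each function is affine and nonnegative on the ball of radius $\delta(\rho)$ around $\rho$. If it is not constant, its value at $\rho$ is at least $\delta(\rho)$ times the norm of its gradient. If it is a positive constant, use $\delta\le1$. There are finitely many cells. ∎

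The dual of (1) minimizes $\pi+v\cdot\rho$ subject to $v\ge0$ and $\pi\ge(u-v)\cdot k$ for all $k\in\mathcal K$. On a cell its solution is unique and constant, with $v=\nabla U^\star$.

We call $p=u-v$ the *prices*, so that $\pi=\max_kp\cdot k$. A configuration is *tight* if $p\cdot k=\pi$. A server is *loose* if the jobs it holds do not form a tight configuration. A type is *protected* if $v_j>0$, and *priced* if $p_j>0$.

By complementary slackness, optimal solutions use only tight configurations and serve protected types in full. It follows that $p\ge0$. Indeed, a type $j$ with $p_j<0$ would be protected, so it would occur in a tight $k$, and then $p\cdot(k-e_j)>\pi$.

**Definition 3.2 (Rigid and Flexible Workloads).** The *exchange graph* of a generic workload has the priced types as vertices. Types $i$ and $j$ are adjacent if $k$ and $k-e_i+e_j$ are both tight configurations for some $k$. A *rigid class* is a connected component consisting only of protected types. The workload is *rigid* if it has a rigid class, and *flexible* otherwise.

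**Example 3.3.** The example of Section 1 has $\mathcal K=\{0,e_1,e_2,e_3,e_2+e_3\}$ and $u=(4,3,3)$. Besides the coordinate hyperplanes, we may take $\mathcal H$ to consist of $\rho_2=\rho_3$, and of $\rho_i=1$ and $\rho_1+\rho_i=1$ for $i=2,3$.

Let $\rho=(2,\rho_2,2)$. For $0<\rho_2<1$ the unique optimum is $y=(1-\rho_2,\rho_2,\rho_2)$, with $p=(4,1,3)$. The tight configurations are $e_1$ and $e_2+e_3$, and $\{2\}$ is a rigid class. For $\rho_2\ge1$ the unique optimum is $(0,1,1)$.

**Lemma 3.4.** *Let $\rho(t)$ be generic. Let $W(t)$ be the number of loose servers, and $B(t)$ the number of live protected jobs that were rejected. Then $\mathbb E[B(t)+W(t)]\le C\,G(t)$.*

*Proof.* Let $k^\ell$ be the content of server $\ell$. Since $LU^\star(\rho(t))=\pi L+v\cdot\mathbb EZ(t)$,
$$G(t)=\mathbb E\Big[v\cdot(Z-Y)+\sum_\ell(\pi-p\cdot k^\ell)\Big].$$
Every term is nonnegative. Each loose server and each job counted by $B$ contributes at least $c$. ∎

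## 4 Elastic Reservation Algorithm

The Elastic Reservation Algorithm (ERA) has one tuning parameter $g\in[1,\sqrt L]$. It attaches an exponential timer of rate $\mu_j$ to each rejected type-$j$ job, which stands in for that job's duration. In this way it keeps track of $Z(t)$. An *event* is an arrival or the end of a live job. The algorithm has three components.

**Selecting Jobs.** The *allotment* is $A(z)=L\,y(z/L)$. At each integer time $n$, ERA sets, for the period $[n,n+1)$,
$$\theta_n=\max\{\varepsilon\,\delta(Z(n)/L),\,L^{-1/2}\},\qquad g_n=C_0g+\frac{\log(1+L\theta_n^2)}{\theta_n}.$$
Here $C_0=C_y+K|\mathcal K|+2$, and $\varepsilon\in(0,1)$ is a small constant fixed in Lemma 5.1.

Some live jobs are marked as *selected*; initially none is. Let $N_j$ count the selected type-$j$ jobs, and call $H_j=A_j(Z)-N_j$ the *reserve*. An arriving type-$j$ job is selected if $H_j>2g_n$ just before its arrival. After every event and at every integer time, ERA makes the following *corrections*:

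- While $H_j<g_n$ and $N_j>0$, it deselects a type-$j$ job.
- While $H_j>3g_n$, it selects an unselected live type-$j$ job. One exists because $Z_j-N_j\ge H_j$.

Corrections change marks only. They never start or stop a job's service.

**Scaling Slots.** ERA keeps a reference vector $z$, initially $Z(0)$, and resets it to $Z$ whenever $\|Z-z\|\ge g$. With $L'=L-|\mathcal K|$, the *target* is
$$\hat S=\lfloor L'y(z/L)\rfloor\in L'\Lambda .$$
The choice of $C_0$ gives $\hat S_j\ge A_j(Z)-g_n$, so $N\le\hat S$ after the corrections.

The *slot vector* $S\in L'\Lambda$ starts at $\hat S$. After each event, once the marks and the target are updated, $S$ moves in unit steps:

1. While some $j$ has $S_j>\max\{\hat S_j,Y_j\}$, decrease $S_j$.
2. While some $j$ has $S_j<\hat S_j$ and $S+e_j\in L'\Lambda$, increase $S_j$.

An arriving type-$j$ job is then admitted if it is selected and $Y_j<S_j$. Thus $Y\le S$ at all times.

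**Packing and Migrating.** Triangulate $\Lambda$ with vertices in $\mathcal K$. Barycentric coordinates give a Lipschitz map $x(\cdot)$ from $\Lambda$ to probability vectors on $\mathcal K$, with $\sum_kx_k(s)k=s$.

ERA labels $\lceil L'x_k(S/L')\rceil$ servers with each configuration $k\ne0$, and labels the rest with $0$. A server labeled $k$ has $k_j$ slots of type $j$, so there are at least $S_j$ such slots in total. Admitted jobs go to free slots. A unit step of $S$ changes $O(1)$ labels, and the jobs in the relabeled servers are moved to free slots.

*Remark.* Up to logarithms, the reserve grows like the inverse of the margin. Near a hyperplane of $\mathcal H$ there may be few low-priority jobs left, and their departures then release capacity slowly.

We now state the main results.

**Theorem 4.1 (Arbitrary Demand).** *For every demand path as in Section 2, every $g\in[1,\sqrt L]$ and every integer $T\ge1$, ERA satisfies*
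$$\int_0^TG(t)\,dt\le CL+C\int_0^Tb(t)\,dt,\qquad \mathbb EM(T)\le C\int_0^T\Big(\frac Lg+L\sigma(t)\Big)dt,$$
*where*
$$b(t)=g+\min\Big\{\sqrt L,\frac{\log L}{\delta(t)}\Big\}+L\sigma(t)\,\mathbb 1\big(\delta(t)\le C\sigma(t)\big).$$
*A variant that never migrates satisfies $\int_0^TG\le CL+C\int_0^T(\sqrt L+L\sigma(t))\,dt$. Neither policy uses $\lambda(\cdot)$.*

**Theorem 4.2 (Constant Demand).** *Let the workload be constant and generic.*

*(a) If it is rigid, then for all $m\in[0,\infty]$,*
$$R^\star(L,m)=\Theta\big(\log L+\min\{L/m,\sqrt L\}\big).$$
*The policies of Theorem 4.1 attain this order.*

*(b) If it is flexible, then $R^\star(L,0)=O(\log L)$. If in addition some type is both protected and priced, then $R^\star(L,m)=\Theta(\log L)$ for all $m$.*

A *ramp* of speed $\nu$ is a workload that moves back and forth between two positive vectors $\rho^0$ and $\rho^1$ at constant velocity, taking time $1/\nu$ each way. We assume that the segment $[\rho^0,\rho^1]$ is not contained in a hyperplane of $\mathcal H$.

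**Theorem 4.3 (Varying Demand).** *Consider a ramp with $0<\nu\le c$, and put $m_0=\nu L+\sqrt L$.*

*(a) We have $R^\star(L,0)\le Cm_0$, and*
$$R^\star(L,m)\le C\big(\log^2L+\nu^2L+L/m\big)\quad\text{for }m\ge Cm_0 .$$
*The policies of Theorem 4.1 attain these bounds.*

*For (b) and (c), assume that (1) has a unique optimum at every point of the segment.*

*(b) Suppose the segment contains a generic workload with a rigid class $\mathcal C$ such that $\sum_{j\in\mathcal C}\rho^0_j\ne\sum_{j\in\mathcal C}\rho^1_j$. Then $R^\star(L,m)\ge cm_0$ for $m\le cm_0$. Moreover, $R^\star(L,m)\ge c(\log L+\min\{L/m,\sqrt L\})$ for all $m$.*

*(c) Suppose some $y_i$ vanishes on a subsegment of positive length, but not on the whole segment. Then $R^\star(L,\infty)\ge c\nu^2L$.*

*(d) In Example 3.3 with $\rho^0=(2,\frac12,2)$ and $\rho^1=(2,\frac32,2)$, the hypotheses of (b) and (c) hold, and $R^\star(L,\infty)\ge c\log^2L$. Hence both bounds in (a) have the optimal order in this example.*

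## 5 Drift Analysis of ERA

We first bound the number of corrections. We then show that each correction costs $O(1)$ reward.

### 5.1 Number of Corrections

Fix $t\in[n,n+1)$. Write $\delta=\delta(t)$, $\sigma=\sigma(t)$, $\theta=\theta_n$, and
$$\zeta=L^{-1/2}+\frac{\|\Delta(n)\|+\|\Delta(t)\|}L,\qquad\eta=\sigma+\zeta .$$
Then $\mathbb E\zeta^2\le C/L$. Splitting on which of $\sigma$ and $\zeta$ is larger gives, for each constant $C'$ used below,
$$L\,\mathbb E[\eta\,\mathbb 1(\delta\le C'\eta)]\le2L\sigma\,\mathbb 1(\delta\le2C'\sigma)+2L\min\Big\{\mathbb E\zeta,\frac{2C'\mathbb E\zeta^2}\delta\Big\}\le Cb(t).\tag{2}$$

Let $\beta$ be the drift vector of $Z$, with $\beta_i=L\lambda_i-\mu_iZ_i=L\rho_i'-\mu_i\Delta_i$. Let $\Gamma=\sum_i(L\lambda_i+\mu_iZ_i)$ be the event rate. The margin is 1-Lipschitz, so $\delta(Z(n)/L)$ and $\delta(Z(t)/L)$ are both within $\eta$ of $\delta$. Using $\log(1+s^2)\le s$ and $\theta\le1$, we obtain
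$$\|\beta\|+g_n\le CL\eta,\qquad\Gamma\le CL(1+\zeta),\qquad\theta\Gamma\le CL(\varepsilon\delta+\eta),\tag{3}$$
with constants independent of $\varepsilon$.

We always have $g_n\le C_0g+\sqrt L$, and $\theta\ge\varepsilon\delta/2$ when $\delta\ge2\eta$. Together with (2), this gives
$$\mathbb Eg_n\le Cb(t).\tag{4}$$

Call the state *singular* if $\delta(Z(t)/L)\le1/L$. We claim that
$$\mathbb E[\Gamma\,\mathbb 1(\text{singular})]\le Cb(t).\tag{5}$$
Fix a hyperplane of $\mathcal H$ and a coordinate $i$ in which its normal is nonzero. Given the other coordinates, only $O(1)$ values of $Z_i$ put $Z/L$ within $1/L$ of the hyperplane. The Poisson law is unimodal, and its atoms here are $O(L^{-1/2})$. Hence
$$\mathbb P(Z_i=k)\le \frac C{\sqrt L+|k-L\rho_i|}.$$
In particular $\mathbb P(\text{singular})\le C/\sqrt L$.

If $\delta\ge4/\sqrt L$, a singular state has $\|\Delta\|\ge3\delta L/4$. So either $|\Delta_i|\ge\delta L/4$, or the other coordinates of $\Delta$ have norm at least $\delta L/2$. The latter event has probability at most $C/(\delta\sqrt L)$. The bound on the atoms now gives $\mathbb P(\text{singular})\le C/(\delta L)$.

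Finally, a singular state has $\delta\le\zeta$. The claim (5) follows from these probability bounds, (2) and (3).

**Lemma 5.1.** *If $\varepsilon$ is small enough, the expected number of corrections in $[0,T)$ is at most $CL+C\int_0^Tb$.*

*Proof.* For the period $[n,n+1)$, define $f$ on $\mathbb R_+$ by $f(0)=0$ and
$$f'(x)=\min\{1,\kappa(e^{\theta x}-1)\},\qquad\kappa=\frac1{e^{\theta(g_n-1)}-1}\le\frac1{L\theta^2}.\tag{6}$$
Fix a type $j$ and let $F(h)=f(|h-2g_n|)$. Since $f'=1$ on $[g_n-1,\infty)$, each correction of type $j$ lowers $F(H_j)$ by exactly one.

An event changes $H_j$ by at most $C_y+1$. Since $f'(0)=0$, $f''\le\theta(f'+\kappa)$ and $\theta\le1$,
$$F(h+s)-F(h)\le F'(h)s+C\theta\big(|F'(h)|+\kappa\big),\qquad|s|\le C_y+1 .\tag{7}$$
Let $\mathcal D(t)$ be the drift of $F(H_j)$ caused by events, before corrections. In a singular state, $\mathcal D\le C\Gamma$. In a nonsingular state, $Z/L$ stays in the same cell at the next event, and there are four cases.

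1. *$H_j>2g_n$ and $y_j\equiv\rho_j$ on the cell.* Then $H_j=Z_j-N_j$ can only stay fixed or drop by one. So $\mathcal D\le\Gamma f(1)\le C\theta\kappa\Gamma$.
2. *$H_j>2g_n$ and $y_j\not\equiv\rho_j$.* The drift of $H_j$ is $(\nabla y_j-e_j)\cdot\beta-\mu_j(Z_j-N_j)$. By Lemma 3.1, $Z_j-N_j\ge Z_j-A_j(Z)\ge cL(\delta-\eta)$.
3. *$H_j\le2g_n$ and $y_j\equiv0$.* Then $N_j=0$ and $H_j$ stays at $0$. So $\mathcal D=0$.
4. *$H_j\le2g_n$ and $y_j\not\equiv0$.* The drift of $H_j$ is $\nabla y_j\cdot\beta+\mu_jN_j$. By Lemma 3.1, $N_j\ge cL(\delta-\eta)-2g_n$.

In cases 2 and 4, (3) and (7) give
$$\mathcal D\le|F'(H_j)|\,L\,(C\eta+C\varepsilon\delta-c\delta)+C\theta\kappa\Gamma .$$
Choose $\varepsilon$ so that $C\varepsilon\le c/2$. Since $|F'|\le1$, in every state
$$\mathcal D\le CL\eta\,\mathbb 1(\delta\le C\eta)+C\theta\kappa\Gamma+C\Gamma\,\mathbb 1(\text{singular}).$$
Also $\theta\kappa\Gamma\le C(1+\zeta)/\theta\le Cg_n+C\zeta\sqrt L$. By (2), (4) and (5), $\mathbb E\mathcal D(t)\le Cb(t)$.

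Before the corrections at time $n\ge1$ we have $0\le H_j\le3g_{n-1}$, so $F(H_j)\le3g_{n-1}+2g_n$. At time $0$, $F(H_j)\le CL$. Since $F\ge0$, Dynkin's formula bounds the expected number of corrections in a period by the mean of this initial value plus $\int_n^{n+1}\mathbb E\mathcal D$. Summing over $n$ and $j$, and using (4), completes the proof. ∎

### 5.2 Cost of Corrections

**Lemma 5.2.** *Let $\chi$ be the expected number of corrections in $[0,T)$. Then $\mathbb E\int_0^T(N_j-Y_j)^+dt\le T+C\chi$ for every $j$.*

*Proof.* A selected job that is not in service is of one of two kinds.

The first kind was last selected by a correction. Remaining durations are exponential, so these jobs contribute at most $C\chi$.

The second kind was selected on arrival, found $Y_j=S_j$, and has stayed selected. Call such jobs *blocked*, and let $P_j$ count the live ones of type $j$.

Call a job in service a *stray* if it has ever been deselected, and let $X$ count the strays. Then $\mathbb E\int_0^TX\le C\chi$. For each $i$ we have $Y_i\le N_i+X\le\hat S_i+X$, so step 1 of the slot update ensures $S_i\le\hat S_i+X$.

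The polytope $\Lambda$ is cut out of the orthant by finitely many inequalities $w\cdot y\le1$ with $w\ge0$. Suppose $S_j<\hat S_j$ after step 2. Then one of these inequalities has $w_j>0$ and $w\cdot(S+e_j)>L'\ge w\cdot\hat S$. It follows that $\hat S_j-S_j\le1+CX$.

Right after a type-$j$ job is blocked, we therefore have
$$P_j\le N_j-Y_j+X\le\hat S_j-S_j+X\le1+C_1X$$
for an integer constant $C_1$. So $\Phi=(P_j-1-C_1X)^+$ increases only when a stray departs, and then by at most $C_1$. While positive, $\Phi$ drops by one at rate at least $\mu_jP_j\ge\mu_j\Phi$. Since $\Phi(0)=0$, we get $\mu_j\mathbb E\int_0^T\Phi\le C_1\chi$. The lemma follows from $P_j\le1+C_1X+\Phi$. ∎

### 5.3 Counting and Removing Migrations

**Lemma 5.3.** *Under ERA, $\mathbb EM(T)\le C\int_0^T(L/g+L\sigma(t))\,dt$.*

*Proof.* The drift of $\|Z-z\|^2$ is at most $2g\|\beta\|+\Gamma$, and each reset lowers this quantity by at least $g^2$. Since $\mathbb E\|\beta\|\le L\sigma+C\sqrt L$ and $g\le\sqrt L$, the expected number of resets is at most $C\int_0^T(L/g^2+L\sigma/g)\,dt$.

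A reset moves $\hat S$ by $O(g)$. Each unit step of $S$ lowers $\sum_j|S_j-\hat S_j|$ by one and causes $O(1)$ migrations. Hence there are $O(g)$ migrations per reset in total. ∎

**Lemma 5.4.** *Given any policy and the service rates, one can construct a policy without migration whose expected reward on $[0,T]$ is smaller by at most $C\,\mathbb EM(T)$.*

*Proof.* Simulate the given policy, using timers for jobs that are not really in service. Call a real job a *leftover* once the simulation has migrated it. When the simulation admits a job to server $\ell$, do the same, unless the real server $\ell$ holds a leftover. Without leftovers the real content of $\ell$ is contained in the simulated content, so the job fits.

Consider a maximal period during which server $\ell$ holds a leftover. The number of simulated admissions to $\ell$ in this period is at most $K$, plus the simulated completions at $\ell$, plus the simulated migrations out of $\ell$.

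Over all servers there are at most $M(T)$ such periods. Their total length has mean at most $C\,\mathbb EM(T)$, and completions at one server occur at a bounded rate. So the expected number of refused jobs is at most $C\,\mathbb EM(T)$. Each has bounded expected reward. ∎

*Proof of Theorem 4.1.* Write
$$G=\big(LU^\star(\rho)-\mathbb E[u\cdot A(Z)]\big)+\mathbb E[u\cdot H]+\mathbb E[u\cdot(N-Y)].$$
The function $U^\star$ is Lipschitz, and it is affine within distance $\delta$ of $\rho$. Since $\mathbb E\Delta=0$, the first term is at most $C\,\mathbb E[\|\Delta\|\mathbb 1(\|\Delta\|\ge\delta L)]$, which is at most $Cb(t)$ by (2). The second term is at most $C\,\mathbb Eg_n\le Cb(t)$. Lemmas 5.1 and 5.2 bound the integral of the third term.

Lemma 5.3 bounds the migrations. For the variant, take $g=\sqrt L$ and apply Lemma 5.4. ∎

*Proof of the upper bounds in Theorems 4.2 and 4.3.* For a constant generic workload, $\sigma=0$ and $b\le g+C\log L$.

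On a ramp, $\sigma\le C\nu$. The segment meets each hyperplane of $\mathcal H$ in at most one point, so the fraction of time with $\delta(t)\le x$ is at most $Cx$. The time average of $b$ is therefore at most $C(g+\log^2L+\nu^2L)$.

In both cases, if $m\ge C(\nu L+\sqrt L)$, with $\nu=0$ for constant demand, take $g=\max\{1,C'L/m\}$ for a suitable constant $C'$. Then $g\le\sqrt L$ and the migration rate is at most $m$. For smaller $m$, use the variant without migration. The flexible case is treated in Appendix A. ∎

## 6 Lower Bounds

### 6.1 A Conservation Inequality

The next proposition says that changes in the population of a rigid class must be paid for by loss or by migration, up to boundary terms. Let $Z_{\mathcal C}=\sum_{j\in\mathcal C}Z_j$, and let $Y_+$ be the number of priced jobs in service.

**Proposition 6.1.** *Suppose that during $[t_0,t_1]$ the workload stays in one cell, which has a rigid class $\mathcal C$. For every policy and every $0<h\le\min\{1,t_1-t_0\}$,*
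$$\begin{aligned}\frac1h\int_{t_0}^{t_1-h}\mathbb E|Z_{\mathcal C}(t+h)-Z_{\mathcal C}(t)|\,dt\le{}&\frac Ch\int_{t_0}^{t_1}G+C\,\mathbb E[M(t_1)-M(t_0)]\\&+K\,\mathbb E[Y_+(t_1)-Y_+(t_0)]+C\big(G(t_0)+G(t_1)\big).\end{aligned}$$

*Proof.* The *anchor* of a server is the last tight configuration it has held since $t_0$. A server that is loose at $t_0$ starts with an arbitrary tight anchor. All changes made at one instant count as a single transition. For a configuration $k$, let $\varphi(k)$ be its number of priced jobs, and $\psi(k)$ its number of jobs with types in $\mathcal C$.

Call an anchor change $k\to k'$ *easy* if $\sum_{j\text{ priced}}(k_j-k_j')^+\le1$, and *hard* otherwise. Since $p\cdot k=p\cdot k'$, an easy change does one of three things:

- It leaves the counts of priced jobs unchanged.
- It replaces one priced job by exactly one other.
- It replaces one priced job by at least two, so that $\varphi$ increases.

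In the second case the two types are adjacent in the exchange graph, because deleting the unpriced jobs from $k$ and $k'$ leaves them tight. Thus $\psi$ and $\varphi$ are unchanged in the first two cases. Every anchor change therefore satisfies
$$|\psi(k')-\psi(k)|\le K\big(\varphi(k')-\varphi(k)\big)+K(K+1)\,\mathbb 1(\text{hard}).\tag{8}$$

Consider a hard change, other than the first change of an initially loose server. At least two jobs have left the server since it last held its old anchor. Either one of them migrated, or both completed there. In the latter case the second completion occurred while the server was loose. Completions in loose servers have total rate at most $CW(t)$. By Lemma 3.4, the expected number of hard changes is at most
$$CG(t_0)+\mathbb E[M(t_1)-M(t_0)]+C\int_{t_0}^{t_1}G .$$

Let $Q(t)$ be the sum of $\psi$ over all anchors. The sum of $\varphi$ over all anchors is within $KW(t)$ of $Y_+(t)$. Summing (8) over all changes therefore bounds the expected total variation of $Q$ by the right-hand side of the proposition.

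Finally, $\frac1h\int_{t_0}^{t_1-h}|Q(t+h)-Q(t)|\,dt$ is at most the total variation of $Q$, and $|Q-Z_{\mathcal C}|\le B+KW$. Another use of Lemma 3.4 completes the proof. ∎

The increment $Z_{\mathcal C}(t+h)-Z_{\mathcal C}(t)$ is the difference of two independent Poisson variables: the new jobs that are still live, and the old jobs that have ended. The first has mean at least $cLh$. Hence, for $1/L\le h\le1$,
$$\mathbb E|Z_{\mathcal C}(t+h)-Z_{\mathcal C}(t)|\ge\max\Big\{c\sqrt{Lh},\ L\Big|\sum_{j\in\mathcal C}\big(\rho_j(t+h)-\rho_j(t)\big)\Big|\Big\}.\tag{9}$$

### 6.2 Bursts of Protected Jobs

Fix a type $j$ and a window length $h$. Let $\Pi_t$ count the type-$j$ jobs that arrive in $(t,t+h]$ and are live at $t+h$. It is Poisson, with mean $\alpha_t\ge cLh$.

**Lemma 6.2.** *For every constant $C_1$ there is $\gamma>0$ with the following property. Suppose the workload stays during $[t_0,t_1+2]$ in a cell where $j$ is protected. Let $1/L\le h\le L^{-1/4}$ and $x>0$ satisfy $x^2\le\gamma Lh\log L$. Suppose that for every $t\in[t_0,t_1]$ with $G(t)\le x$, at most $V_t$ of the $\Pi_t$ jobs are admitted, where $V_t$ is independent of $\Pi_t$ and $\mathbb E(V_t-\alpha_t)^+\le C_1x$. Then*
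$$\int_{t_0}^{t_1+2}G\ge c\,x\,(t_1-t_0).$$

*Proof.* Stirling's formula gives $\mathbb P(\Pi_t\ge\alpha_t+s)\ge ce^{-Cs^2/\alpha_t}$ for all $s\ge0$. For $s=(2C_1+1)x$ this is at least $cL^{-C\gamma}$, which exceeds $2h$ if $\gamma$ is small.

If $G(t)\le x$, Markov's inequality gives $V_t\le\alpha_t+2C_1x$ with probability at least $1/2$. By independence, the expected number of type-$j$ rejections in $(t,t+h]$ is then at least $xh$. So for every $t\in[t_0,t_1]$,
$$x\le G(t)+h^{-1}\,\mathbb E[\text{type-}j\text{ rejections in }(t,t+h]].$$
Integrate over $t$. Each rejected job adds at least $c$, in expectation, to $\int B$ over the following unit of time. Lemma 3.4 then gives the result. ∎

Now let $j$ be protected and priced, and let $D_t$ count the jobs live at $t$ that end by $t+h$. We have $p\cdot Y(t)\ge\pi(L-W(t))$ and $p\cdot Y(t+h)\le\pi L$. Also $p_i\le\pi$ for all $i$. So we may take
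$$V_t=\pi\,(W(t)+D_t)/p_j ,$$
which is independent of $\Pi_t$ and has mean at most $C(G(t)+Lh)$. With $x=\gamma\log L$ and $h=x/L$, Lemma 6.2 gives, for every policy,
$$\int_{t_0}^{t_1+2}G\ge c\,(t_1-t_0)\log L .\tag{10}$$

### 6.3 Proofs of the Lower Bounds

*Proof of the lower bounds in Theorem 4.2.* The types of a rigid class are protected and priced. So (10) gives $R\ge c\log L$ in part (a), and also under the additional hypothesis of part (b).

In the rigid case, apply Proposition 6.1 and (9) on $[0,T]$. The boundary terms are $O(L)$. Dividing by $T$ and letting $T\to\infty$ gives, for a constant $c_1\le1$,
$$c_1\sqrt{L/h}\le R/h+m,\qquad1/L\le h\le1.\tag{11}$$
If $R\le c_1\sqrt L/2$, take $h=4R^2/(c_1^2L)$, which is in the allowed range because $R\ge1$. This gives $m\ge c_1^2L/(4R)$. Hence $R\ge c\min\{L/m,\sqrt L\}$ in all cases. ∎

*Proof of Theorem 4.3(b) and (c).* Hoffman's bound [17] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. The constant depends only on the constraint matrix. Applied to the optimal set of (1), which is a single point, it gives
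$$\|\mathbb EY(t)-L\,y(\rho(t))\|\le C\,G(t).\tag{12}$$

(b) Take a closed subsegment of positive length inside the rigid cell. Choose a point in its first third and a point in its last third. In each period the workload travels between these two points once in each direction, and each pass lasts at least $c/\nu$.

Apply Proposition 6.1 to both passes and add. By (12), the two $Y_+$ terms cancel, up to a multiple of the values of $G$ at the four endpoints. Averaging over the choice of the two points bounds all endpoint terms by $C\nu$ times the integral of $G$ over the period. Summing over periods and using (9), we get
$$c\big(\sqrt{L/h}+\nu L\big)\le R/h+m,\qquad1/L\le h\le1 .$$
With $h=1$ this reads $R+m\ge cm_0$, which proves the first claim. Applying (10) to each pass gives $R\ge c\log L$. The second claim now follows as it did from (11).

(c) The function $y_i$ is piecewise linear along the segment. So in each period there is a time $t^\circ$ such that $y_i(\rho(t))\ge c\nu$ on $[t^\circ-2,t^\circ-1]$ and $y_i(\rho(t))=0$ on $[t^\circ,t^\circ+1]$.

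Jobs cannot be preempted, so $\mathbb EY_i(t+2)\ge e^{-2\mu_i}\mathbb EY_i(t)$. By (12), $G(t)+G(t+2)\ge c\nu L$ for $t\in[t^\circ-2,t^\circ-1]$. Each period has length $2/\nu$ and thus loses at least $c\nu L$. Hence $R\ge c\nu^2L$. ∎

Part (d) is proved in Appendix B.

## 7 Conclusions

For generic constant workloads, the exchange graph decides whether logarithmic loss needs migration. When it does, the product of the optimal loss and the budget $m$ is of order $L$ throughout the range $\sqrt L\le m\le L/\log L$. Under the conditions of Theorem 4.3(b), drift raises the smallest useful budget to order $\nu L+\sqrt L$.

Several questions remain. Theorem 4.3 locates the threshold only up to a constant factor, and we proved the $\log^2L$ term necessary only in an example. Unlike the policy of [1], ERA uses the service rates, solves (1) exactly, and may move several jobs at once. We have not controlled how its constants depend on the number of types. It would be useful to obtain the same trade-off with polynomial dependence on $J$, and for general service times.

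## Appendix

## A Proof of the Upper Bound in Theorem 4.2(b)

**Layout.** A solvable linear program has a strictly complementary pair of optimal solutions [16], and our dual solution is unique. So there is an optimum $y^*=\sum_kx_k^*k$ with $x_k^*>0$ for every tight $k$, and $y_j^*<\rho_j$ for every unprotected $j$.

Label $\lfloor Lx_k^*\rfloor$ servers with $k$. Let $q=\lfloor\varepsilon_1L\rfloor$ for a small constant $\varepsilon_1$. Types with $y_j^*=0$ occur in no tight configuration, and are always rejected. The modifications below use disjoint sets of servers.

An unpriced type $j$ is protected, so it occurs in a tight $k$, and $k-e_j$ is tight too. Relabel $q$ servers from $k-e_j$ to $k$, and admit type $j$ whenever one of its slots is free. It has $(\rho_j+\varepsilon_1)L-O(1)$ slots, so its loss is exponentially small.

For the priced types, flexibility gives a spanning forest of the exchange graph in which each tree has exactly one unprotected type, its root. Consider a nonroot $j$ with parent $i$, and choose tight configurations $k$ and $k-e_i+e_j$. Take $q$ servers with each of these two labels, and let the slot in which the labels differ accept either type. This creates a *pool* of $2q$ shared slots.

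**Policy.** Track $Z$ with timers, as in ERA. Let $\xi_j$ be the sum of $\Delta_l$ over the types $l$ in the subtree of $j$. The jobs of each priced type are kept in at most $J$ *groups*, each with an allotment:

- The unshared slots of the type form a group, whose allotment is their number.
- In the pool of $j$, type $j$ has allotment $q+\xi_j$, and its parent has allotment $q-\xi_j$.

The total allotment of a protected type $j$ is $Z_j$ plus a bounded constant. That of a root $j$ is $Ly_j^*+O(1)$ plus a linear function of $\Delta$. In both cases its mean is $Ly_j^*+O(1)$.

The *reserve* of a group is its allotment minus its number of jobs. Let $g=C_2\log L$. An arrival joins a group of its type that has a free slot and reserve above $2g$, and is rejected if there is none. When no reserve is negative, every group with reserve above $2g$ has a free slot. No job is ever migrated.

**Analysis.** Take $f$ from (6), with $g$ in place of $g_n$ and a small constant $\theta$. Choose $C_2$ so that $\kappa\le L^{-2}$. Inequality (7) also holds for the one-sided functions used below. These functions have means $O(L)$, so their expected drifts average to zero over time. We may assume $\|\Delta\|\le\varepsilon_2L$ for a small constant $\varepsilon_2$, since the complementary event contributes an exponentially small amount.

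First let $H$ be the reserve of one group. When $H\le2g$, the group admits nothing and holds at least $cL$ jobs. So $H$ has drift at least $cL$. By (7), the drift of $f((2g-H)^+)$ is at most
$$-cL\,\mathbb 1(H<0)+CL\kappa .$$
Hence the time-averaged probability that some reserve is negative is $O(L^{-2})$.

Next let $H$ be the total reserve of type $j$. If $H>2Jg$ and no reserve is negative, every type-$j$ arrival is admitted. For protected $j$, the reserve $H$ then only decreases, in unit steps, at rate $\mu_j(H-O(1))$. For a root $j$, its drift is at most $\mu_jY_j-L\lambda_j+C\|\Delta\|\le-cL$, and $H\le CL$. In both cases the drift of $f((H-2Jg)^+)$ is at most
$$-cH\,\mathbb 1\big(H\ge(2J+1)g\big)+CL\kappa+CL\,\mathbb 1(\text{some reserve is negative}).$$
So the time average of $\mathbb EH$ is at most $(2J+1)g+O(1)$. The time average of $\mathbb EY_j$ is therefore at least $Ly_j^*-O(\log L)$. ∎

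## B Proof of Theorem 4.3(d)

Example 3.3 verifies the hypotheses of (b), with $\mathcal C=\{2\}$, and of (c), with $i=1$. By (c), we may assume $\nu\le L^{-1/4}/4$.

Let $d$ be a power of two in $[L^{-1/4},1/8]$. Let $[t_0,t_1]$ be a pass of the workload through the range $d\le1-\rho_2\le2d$, so that $t_1-t_0=d/\nu$. On $[t_0,t_1+2]$ we have $d/2\le1-\rho_2\le3d$. We apply Lemma 6.2 to type 2, with
$$x=\frac{\gamma\log L}d,\qquad h=\frac x{dL}.$$
Then $x^2=\gamma Lh\log L$ and $1/L\le h\le L^{-1/4}$.

Always $Y_1+Y_2\le L$, and $Y_1(t)+Y_2(t)\ge L-W(t)$. We may therefore take $V_t=W(t)+D_1+D_2$. Here $D_1$ counts the type-1 jobs in service at $t$ that end by $t+h$, and $D_2$ counts the type-2 jobs live at $t$ that end by $t+h$. This variable is independent of $\Pi_t$.

Suppose $G(t)\le x$. Lemma 3.4 gives $\mathbb EW(t)\le Cx$ and
$$\mathbb ED_1\le\mu_1h\,\big(L-\mathbb EY_2(t)\big)\le\mu_1h\,\big(2dL+\mathbb EB(t)\big)\le Cx .$$
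The variable $D_2$ is Poisson with mean at most $\alpha_t+\nu Lh\le\alpha_t+x$. Its standard deviation is at most $C\sqrt{Lh}$, which is at most $Cx$ once $\gamma\log L\ge1$. So $\mathbb E(V_t-\alpha_t)^+\le C_1x$, with $C_1$ independent of $\gamma$.

Lemma 6.2 now gives
$$\int_{t_0}^{t_1+2}G\ge \frac{c\,x\,d}{\nu}\ge\frac{c\log L}\nu .$$
There are $\Theta(\log L)$ values of $d$, and the corresponding time intervals have bounded overlap. Each period of length $2/\nu$ therefore loses at least $c\log^2L/\nu$. Hence $R\ge c\log^2L$. ∎
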